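\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asymptotically Optimal Truthful Aggregation Mechanisms for Small Buyers of a Shareable Resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several agents buy a divisible resource together, their payments have two jobs: to cover the price, and to reveal who should use the resource. Kamble and Walrand introduced monotonic aggregation mechanisms for such purchases and asked about their worst-case welfare. We answer this question for small buyers, and determine how much better any truthful mechanism can be. There are $n$ buyers with concave non-decreasing utilities, none of whom values the whole resource above its price. Participation is voluntary, nobody is subsidized, and the price is recovered exactly. The best worst-case welfare ratio of a monotonic aggregation mechanism is $(\frac12+o(1))\sqrt n$. The best ratio of an arbitrary truthful mechanism is $(1+o(1))\sqrt{n/(2e\ln n)}$. The lower bound holds for randomized mechanisms that are truthful in expectation, and a deterministic mechanism attains it, leading constant included. A lottery over coalition-strategyproof mechanisms attains it up to a constant factor.
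\end{abstract}

\section{Introduction}
A consortium that buys a block of spectrum, or a group of laboratories that buys an instrument, must decide both how to split the bill and how to divide the use. Some members may need capacity urgently, while others would merely take it if it were cheap. A seller would tell them apart by raising prices. The group has less freedom, because the payments of its members must add up to the bill.

Kamble and Walrand \cite{KW} studied this situation for buyers with private concave utilities who submit one joint bid to a second-price auction. Their \emph{monotonic aggregation mechanisms} are coalition-strategyproof and recover the price exactly. They point out that their model has small buyers in mind, who cannot afford the resource alone, and they close by asking for an understanding of worst-case welfare.

We find the limit of what truthful mechanisms can do in this model. Suppose that each of $n$ buyers values the whole resource at no more than $h$ times its price. The main case is $h=1$, but we allow $n^{-\gamma}\le h\le n^{\gamma}$ for any fixed $\gamma<1$. We consider mechanisms that, like those of \cite{KW}, respect voluntary participation, pay no subsidies and recover the price exactly. As $n\to\infty$, the best worst-case ratio of optimal to achieved welfare is as follows.
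\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}\hline\hline
Class of mechanisms & Best ratio\\ \hline
Monotonic aggregation, or lotteries over these & $(\frac12+o(1))\sqrt{hn}$\\
Lotteries over coalition-strategyproof mechanisms & $\Theta\big(\sqrt{hn/\ln(hn)}\big)$\\
Truthful, deterministic or randomized & $(1+o(1))\sqrt{hn/(2e\ln(hn))}$\\ \hline
\end{tabular}
\end{center}
The guarantee of the mechanisms in \cite{KW} can therefore be improved by a factor asymptotic to $\sqrt{(e/2)\ln(hn)}$, and by no more.

The lower bound comes from the fact that the group cannot collect \emph{more} than the price. To match it, a mechanism must spend almost all of this allowance on telling buyers apart, and still balance the budget on every profile. Our mechanism lets some buyers guarantee the purchase, sells extra capacity to others at rising unit prices, and releases one guarantor for each sale. It is meant to establish the bound: we do not claim that it is coalition-strategyproof, computationally efficient, or better than equal shares for small groups.

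\section{Model: Small buyers of a divisible resource}
The group is $L=\{1,\dots,n\}$. Buyer $i$ has a private utility function $U_i$ in the class $\mathcal C$ of concave non-decreasing functions $U:[0,1]\to\mathbb R_+$ with $U(0)=0$. His net utility from a share $x$ and a payment $q$ is $U_i(x)-q$. As in \cite{KW}, he strictly prefers a positive share at zero net utility to receiving nothing. The resource is sold in a second-price auction. The price $p>0$ faced by the group is the larger of the reserve price and the best competing bid, and does not depend on the group's reports.

\begin{definition}\label{def:mech}
An \emph{aggregation mechanism} maps reports $(U_1,\dots,U_n)\in\mathcal C^n$ to a bid $\beta$ and, for each $p\le\beta$, to shares $x_i\ge0$ and payments $q_i$ with
\[
\sum_i x_i\le 1,\qquad \sum_i q_i=p,\qquad 0\le q_i\le U_i(x_i).
\]
If $p>\beta$, the group loses and all shares and payments are zero.
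\end{definition}

A mechanism is \emph{truthful} if, at every price, truthful reporting is a dominant strategy. It is \emph{coalition-strategyproof} if no joint misreport benefits one member of a coalition without harming another, whatever the price and the other reports. A \emph{randomized mechanism} is a lottery over aggregation mechanisms, drawn independently of the reports. It is \emph{truthful in expectation} if truthful reporting always maximizes expected net utility.

We regard $p$ as the value of the resource outside the group. The \emph{welfare} $W$ is $\sum_iU_i(x_i)$ if the group wins and $p$ if it loses, so that always $W\ge p$. For $A\subseteq L$ let
\[
\OPT(A)=\sup\Big\{\sum_{i\in A}U_i(x_i):x_i\ge0,\ \sum_{i\in A}x_i\le1\Big\}.
\]
This is subadditive in $A$. The optimal welfare is $W^*=\max\{p,\OPT(L)\}$.

\begin{definition}
The buyers are \emph{$h$-small} if $U_i(1)\le hp$ for all $i$. The \emph{welfare ratio} of a mechanism is the supremum of $W^*/\E W$ over all prices and all profiles of $h$-small buyers who report truthfully.
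\end{definition}

Smallness enters only the welfare analysis. The incentive properties of our mechanisms hold on all of $\mathcal C^n$. Throughout, $\gamma\in[0,1)$ is fixed, $n^{-\gamma}\le h\le n^\gamma$, $n$ is sufficiently large, and asymptotic notation may depend on $\gamma$ only. We write
\[
\rho=\sqrt{\frac{hn}{2e\ln(hn)}},\qquad H_n=\sum_{k=1}^n\frac1k .
\]
Note that $\ln(hn)=\Theta(\ln n)$ and $\sqrt{hn}/\ln n=o(\rho)$. Both $h$ and $(hn)^{1/4}$ remain $o(\rho)$ when multiplied by any fixed power of $\ln n$.

\section{Screening with a fixed bill: an overview through examples}
In these examples $p=h=1$.

\begin{example}{\bf (Equal shares)}
Let $n=m^2$ with $m\ge2$. There are $m$ eager buyers with utility $\min\{mx,1\}$, and the others have utility $x$. Everyone will pay $1/n$ for a share $1/n$, so the equal-share mechanism of \cite{KW} serves everyone, and the welfare is below $2$. Dividing the resource among the eager buyers yields $m=\sqrt n$. The decision to buy is correct here, and the whole loss is in the division.
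\end{example}

\begin{example}{\bf (A higher unit price)}
Offer the same buyers $m$ seats, each consisting of a share $1/(2m)$ for a payment $1/m$. Only the eager buyers accept, and the welfare is $m/2$. If the other buyers have utility $\min\{2x,1\}$ instead, they accept too, and the welfare is $1$ when they get the seats. A still higher unit price would deter them, but only a fraction $1/\pi$ of the resource can be sold at unit price $\pi$ before the bill is paid. Our lower bound mixes buyers with a whole range of slopes, so that no unit price works well.
\end{example}

\begin{example}{\bf (Guarantors)}
Selling at many unit prices makes the revenue unpredictable. Suppose, then, that the first four buyers who will pay $1/4$ for a fixed seat guarantee the purchase. Later buyers are offered pieces of the resource of decreasing size, at $1/4$ each. If they buy three pieces, three guarantors are released, and these pay and receive nothing. The budget balances, the later buyers cannot affect whether the resource is bought, and the terms of a seat never change. It remains to choose whom to release, without losing all the eager guarantors and without letting any guarantor influence his own release.
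\end{example}

\section{Related work}
The mechanisms of \cite{KW} build on the cross-monotonic cost-sharing mechanisms of Moulin \cite{M99} and Moulin and Shenker \cite{MS01}. Two lines of work bear on their welfare.

The first studies the loss caused by having to raise enough money. Moulin and Shenker \cite{MS01} and Roughgarden and Sundararajan \cite{RS} quantify this loss for cross-monotonic mechanisms with binary demands. Dobzinski, Mehta, Roughgarden and Sundararajan \cite{DMRS} prove a logarithmic lower bound on the social cost ratio of truthful budget-balanced mechanisms, including randomized ones, for an excludable public good. The closest work to ours is that of Bahrani, Garimidi and Roughgarden \cite{BGR}, in which groups bid for a good that is non-rival within the winning group. They obtain the welfare ratio $H_n$ for groups of size $n$, and show that it is optimal among deterministic mechanisms with equal treatment. We measure welfare as they do. Their valuations correspond to the functions in $\mathcal C$ that are constant on $(0,1]$, for which the problem of division does not arise.

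The second line studies the loss caused by keeping payments low. Muto, Shirata and Yamashita \cite{MSY} characterize Bayesian auctions that maximize welfare under a cap on expected revenue. Our lower bound treats the price as such a cap, and sums incentive constraints in the manner of Myerson \cite{My}. Hartline and Roughgarden \cite{HR} maximize welfare net of payments, and Ezra, Schoepflin and Shaulker \cite{ESS} extend their logarithmic guarantee to concave utilities for divisible goods. Payments are costly in those two papers, but not bounded. The random choice of a scale in Section \ref{sec:csp} is borrowed from them.

Our deterministic mechanism also uses known ingredients. Its sale is a discrete relative of serial and incremental cost sharing \cite{MS92,M99}, with exponentially rising prices as in \cite{BGN}. Guarantors are released by the flow-rounding technique for hat puzzles of Aggarwal et al.\ \cite{AFGHIS}, adjusted to select an exact number of agents. We are not aware of earlier matching welfare bounds for the model of \cite{KW}.

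\section{Definition and main results}
We first define a variant of the equal-share mechanism that uses only a fraction $\delta\in(0,1]$ of the resource and serves at most $K\le n$ buyers.

\medskip\hrule\smallskip
\noindent{\bf Seat rule $\mathrm{SR}(\delta,K)$:}
\begin{itemize}
\item For $1\le k\le K$, a \emph{$k$-seat} is a share $\delta/k$ for a payment $p/k$. Buyer $i$ \emph{accepts $k$} if his report satisfies $U_i(\delta/k)\ge p/k$.
\item The bid is the maximum over $k\le K$ of $k$ times the $k$th largest of the numbers $U_i(\delta/k)$. Thus the group wins exactly when some $k\le K$ is accepted by at least $k$ buyers.
\item Let $k^*$ be the largest such $k$, or $0$ if there is none. The first $k^*$ buyers who accept $k^*$ each receive a $k^*$-seat.
\end{itemize}
\hrule\medskip

Since $U_i(x)/x$ is non-increasing, a buyer who accepts $k$ accepts every larger value. The next lemma supplies the rule for releasing guarantors. We write $|b|$ for the number of ones in a binary vector $b$.

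\begin{lemma}\label{lem:select}
Let $K\ge3$ and $1\le k\le K$. There is a map $\Phi_k$ from $\{0,1\}^K$ to the $k$-element subsets of $\{1,\dots,K\}$ such that whether $i\in\Phi_k(b)$ does not depend on $b_i$, and
\[
\sum_{i\in\Phi_k(b)}b_i\ge\frac{k-1}{K}|b|-3\qquad\text{for all }b.
\]
\end{lemma}
\begin{proof}
For $k=K$ select everyone. Otherwise let $d=K-2$ and $\varphi=(k-1)/d\in[0,1]$. Form a bipartite graph on a left and a right copy of $\{0,1\}^d$: for each edge of the cube, join the left copy of its upper endpoint to the right copy of its lower endpoint. Give every edge weight $\varphi$. By integrality of bipartite flows, there is an edge set $F$ in which each vertex $v$ has degree $\lfloor\varphi\deg v\rfloor$ or $\lceil\varphi\deg v\rceil$.

Let $b'$ consist of the first $d$ bits of $b$. Select $i\le d$ if the cube edge at $b'$ in direction $i$ belongs to $F$. This does not depend on $b_i$. The number of selected ones is the $F$-degree of the left copy of $b'$, which differs from $\varphi|b'|$ by less than $1$. Using the right copy, the number of selected zeros differs from $\varphi(d-|b'|)$ by less than $1$. So $k-2$, $k-1$ or $k$ indices are selected. Bring the number to $k$ using the last two indices, in a fixed order and ignoring their bits. At least $\varphi(|b|-2)-1\ge\frac{k-1}K|b|-3$ ones are selected.
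\end{proof}

\medskip\hrule\smallskip
\noindent{\bf Guarantor mechanism:} Set
\begin{gather*}
\delta=1/\ln n,\qquad K=\lfloor\delta^4n\rfloor,\qquad R=\lfloor(1-\delta)K\rfloor-1,\qquad z_0=(1-2\delta)/n,\\
\tau=\sqrt{h/K},\qquad \pi_1=\delta^{-8},\qquad \bar\pi=\delta\sqrt{hn},\qquad \Lambda=\ln(\bar\pi/\pi_1).
\end{gather*}
Submit the bid of $\mathrm{SR}(\delta,K)$. If $k^*<K$, use its outcome. Otherwise proceed as follows.
\begin{enumerate}
\item The first $K$ buyers who accept $K$ are the \emph{guarantors}. The buyers after the last guarantor are \emph{late}. All other buyers receive and pay nothing.
\item Each late buyer gets a free share $z_0$ and becomes active. At the start of round $t=1,2,\dots$, if $r_{t-1}$ \emph{tokens} have been sold so far, put
\[
\pi_t=\pi_1e^{\Lambda r_{t-1}/R},\qquad \sigma_t=\frac1{K\pi_t},\qquad z_t=z_{t-1}+\sigma_t.
\]
Each active buyer in turn is offered a token, which raises his share from $z_{t-1}$ to $z_t$ for a payment $p/K$. He takes it if his report satisfies $U_i(z_t)-U_i(z_{t-1})\ge p/K$. Otherwise he \emph{declines}, keeps what he has, and becomes inactive. The sale stops as soon as $R$ tokens are sold or nobody is active.
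\item Let $r$ be the number of tokens sold. Give guarantor $i$ the bit $b_i=1$ if $U_i(\delta/K)\ge\tau p$, and $b_i=0$ otherwise. The guarantors in $\Phi_{K-r}(b)$ receive $K$-seats. The other guarantors receive and pay nothing.
\end{enumerate}
\hrule\medskip

Our main result is that this mechanism is asymptotically optimal.

\begin{theorem}\label{thm:main}
Fix $\gamma\in[0,1)$, let $n^{-\gamma}\le h\le n^\gamma$, and consider $h$-small buyers and mechanisms as in Definition \ref{def:mech}. As $n\to\infty$:
\begin{enumerate}
\item Every randomized mechanism that is truthful in expectation has welfare ratio at least $(1-o(1))\rho$.
\item The guarantor mechanism is a deterministic truthful aggregation mechanism with welfare ratio at most $(1+o(1))\rho$.
\end{enumerate}
\end{theorem}

From now on we take $p=1$. One price suffices for a lower bound, and our mechanisms are invariant under a common scaling of the utilities and the price. We start with the lower bound.

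\begin{lemma}\label{lem:lower}
Let $\lambda=\frac12\ln(hn)$. There is a finitely supported distribution on the functions $\min\{\theta x,h\}$ such that, for buyers drawn independently from it,
\[
\E W^*\ge(1-o(1))\sqrt{\lambda hn/e},
\]
while every mechanism that is truthful in expectation has $\E W\le2\lambda+O(\sqrt\lambda)$.
\end{lemma}
\begin{proof}
\emph{The distribution.} Let $J=\lceil\sqrt{hn/(e\lambda)}\rceil$. Type $j$ has utility $\min\{\theta_jx,h\}$, where $\theta_j=j$ for $1\le j\le J$ and $\theta_{J+1}=\lambda J$. Define $V_2=\lambda$ and
\[
V_{j+1}=V_j\Big(1-\frac1{\lambda(j-1)}\Big),\qquad f_j=\frac{V_j}{\lambda j(j-1)}\qquad(2\le j\le J),
\]
and let $f_{J+1}=V_{J+1}/(\lambda J)$. Since $0<V_j\le\lambda$ and $V_{J+1}<\lambda$, telescoping gives
\begin{equation}\label{eq:tail}
\sum_{j>c}f_j<\frac1c\qquad(1\le c\le J).
\end{equation}
Give type $j\ge2$ probability $f_j$, and type $1$ the remaining probability $f_1>0$. Put $d_j=1/\theta_{j-1}-1/\theta_j$. The definitions give
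\begin{equation}\label{eq:dual}
V_j=\sum_{k\ge j}f_k\theta_k,\qquad d_jV_j\le\lambda f_j\qquad(2\le j\le J+1).
\end{equation}

\emph{The optimum.} We have
\[
\ln\frac{V_{J+1}}\lambda=\sum_{k=1}^{J-1}\ln\Big(1-\frac1{\lambda k}\Big)=-\frac{\ln J+O(1)}\lambda=-1+o(1).
\]
The number $M$ of buyers of type $J+1$ is therefore binomial with mean
\[
(1+o(1))\frac n{eJ}=(1+o(1))\sqrt{\frac{\lambda n}{eh}},
\]
which tends to infinity. Dividing the resource equally among them yields $\min\{\lambda J,hM\}$. Both $\lambda J$ and $h\E M$ are $(1+o(1))\sqrt{\lambda hn/e}$, so Chebyshev's inequality gives the first claim.

\emph{The mechanism.} Define
\[
v_j=\sum_i\E[U_i(x_i)\mid i\text{ has type }j],
\]
and define $Q_j$ and $X_j$ in the same way with $q_i$ and $x_i$ in place of $U_i(x_i)$. Then
\begin{equation}\label{eq:feas}
Q_j\ge0,\qquad\sum_jf_jQ_j\le1,\qquad\sum_jf_jX_j\le1,\qquad v_j\le\theta_jX_j.
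\end{equation}
Type $j-1$ values every share at least $\theta_{j-1}/\theta_j$ times as much as type $j$ does, and does not gain by reporting type $j$. As the types are independent, summing this constraint over the buyers gives
\[
v_{j-1}-Q_{j-1}\ge\frac{\theta_{j-1}}{\theta_j}v_j-Q_j.
\]
In terms of $w_j=(v_j-Q_j)/\theta_j$, this says that $w_j\le w_{j-1}+d_jQ_j$.

Let $c=\lceil\sqrt\lambda\rceil$. By \eqref{eq:tail} and \eqref{eq:feas}, some $\ell\le c$ has $w_\ell\le X_\ell\le c/(c-1)$. Hence
\[
w_j\le\frac c{c-1}+\sum_{k=2}^jd_kQ_k\qquad(j>c).
\]
Multiplying by $f_j\theta_j$, summing, and using \eqref{eq:dual} and \eqref{eq:feas}, we get
\[
\sum_{j>c}f_j(v_j-Q_j)\le\frac c{c-1}V_2+\sum_{k\ge2}d_kV_kQ_k\le\frac c{c-1}\lambda+\lambda.
\]
The rest of $\E W$ consists of $\sum_{j>c}f_jQ_j\le1$, of $\sum_{j\le c}f_jv_j\le c$, and of the probability that the group loses. Thus $\E W\le2\lambda+\lambda/(c-1)+c+2$.
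\end{proof}

We turn to the upper bound. Every $U\in\mathcal C$ satisfies
\begin{equation}\label{eq:conc}
U(x)\le U(z)(1+x/z)\qquad(0\le x\le1,\ 0<z\le1).
\end{equation}
Together with smallness, this bounds the optimum in terms of the utilities at a single share.

\begin{lemma}\label{lem:cs}
For $h$-small buyers, $A\subseteq L$, $z\in(0,1]$ and $\pi\ge0$,
\[
\OPT(A)\le\sum_{i\in A}U_i(z)+\pi+\sqrt{\frac hz\sum_{i\in A}\big(U_i(z)-\pi z\big)^+}.
\]
\end{lemma}
\begin{proof}
Put $a_i=(U_i(z)-\pi z)^+$. By \eqref{eq:conc} and $U_i\le h$,
\[
U_i(x_i)\le U_i(z)+\pi x_i+\min\{h,a_ix_i/z\}\le U_i(z)+\pi x_i+\sqrt{ha_ix_i/z}.
\]
Sum over $A$ and apply the Cauchy--Schwarz inequality with $\sum_ix_i\le1$.
\end{proof}

\begin{lemma}\label{lem:seat}
Every seat rule $\mathrm{SR}(\delta,K)$ is coalition-strategyproof. If the buyers are $h$-small, $k^*<K$, and $S$ is the set of buyers served, then
\begin{align}
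\OPT(L\setminus S)&\le H_n+n/K+1/\delta,\label{eq:losers}\\
\OPT(L)&\le W+\sqrt{hKW/\delta}+H_n+n/K+1/\delta.\label{eq:few}
\end{align}
\end{lemma}
\begin{proof}
The first claim follows by the usual argument for cross-monotonic mechanisms. Suppose that a deviation changes the served set from $S$, of size $k$, to $S'$, of size $k'$, and harms no deviator. Every buyer in $S'$ accepts $k'$ in the original profile, since otherwise he is a deviator who makes a loss. So $k'\le k$, and we are done if $k=0$. Every deviator in $S$ must still be served, so his new report accepts $k'$ and hence $k$. Thus all of $S$ accepts $k$ in the new profile, and $k'=k$. Now all of $S\cup S'$ accepts $k$ in both profiles. Each of $S$ and $S'$ therefore consists of the first $k$ members of $S\cup S'$, and the outcome is unchanged.

Next let $k^*<K$. The sets $A_k$ of buyers who accept $k$ are nested, and $|A_k|<k$ for $k^*<k\le K$. In particular $S=A_{k^*}$ if $k^*>0$. List the buyers so that every $A_k$ is an initial segment. The buyer in position $\ell>k^*$ rejects $k=\min\{\ell,K\}$, so by \eqref{eq:conc} his utility for $x$ is at most $1/k+x/\delta$. Summing gives \eqref{eq:losers}. If $S$ is nonempty, apply Lemma \ref{lem:cs} to it with $z=\delta/k^*$ and $\pi=0$ to obtain \eqref{eq:few}.
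\end{proof}

\begin{lemma}\label{lem:truth}
The guarantor mechanism is a truthful aggregation mechanism.
\end{lemma}
\begin{proof}
When $k^*=K$, the $r$ tokens and the $K-r$ seats bring in exactly $1$. The free shares, the seats and the tokens use at most $1-2\delta$, $\delta$ and $R\sigma_1\le\delta^8$ of the resource, respectively. Nobody pays more than his reported utility. So Definition \ref{def:mech} is satisfied.

Fix a buyer $i$ and the other reports. He is late exactly when at least $K$ buyers before him accept $K$, which does not depend on his report.

If he is late, the group wins whatever he reports. Consider the sequence of offers he would receive if he never declined. Each report gives him an initial segment of this sequence. The sizes $\sigma_t$ are non-increasing and $U_i$ is concave and non-decreasing, so the increments $U_i(z_t)-U_i(z_{t-1})$ are non-increasing. All tokens cost the same, so it is optimal to stop at the first unprofitable one. The truthful report does this.

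Suppose that he is not late. If fewer than $K-1$ other buyers accept $K$, then $k^*<K$ for all his reports, and Lemma \ref{lem:seat} applies. Otherwise, a report that rejects $K$ gives him nothing, and a report that accepts $K$ makes him a guarantor. All reports of the second kind lead to the same guarantors, the same late buyers and the same $r$. By Lemma \ref{lem:select}, either all of them give him a $K$-seat or all of them give him nothing. The truthful report is optimal in both cases.
\end{proof}

The leading constant of the upper bound comes from the following lemma. The idea is that a sale in which the shares grow little must have many customers at every price, and so produces high welfare. A sale in which the shares grow a lot gives large shares to the most eager buyers.

\begin{lemma}\label{lem:late}
Suppose that the buyers are $h$-small and $k^*=K$ in the guarantor mechanism. Then the set $B$ of late buyers satisfies $\OPT(B)\le(1+o(1))\rho W$.
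\end{lemma}
\begin{proof}
Note that $\pi_t\le\bar\pi=o(\rho)$, $n/K=o(\rho)$ and $\Lambda=(\frac12+o(1))\ln(hn)$. A buyer who takes a token in round $t$ has average slope at least $\pi_t$ on $[z_{t-1},z_t]$. By concavity,
\begin{equation}\label{eq:take}
U_i(z_t)\ge\pi_tz_t.
\end{equation}
A buyer who declines in round $t$ has $U_i(z_t)<U_i(z_{t-1})+1/K$ and slope at most $\pi_t$ beyond $z_t$. Thus $U_i(x)\le U_i(z_{t-1})+1/K+\bar\pi x$ for all $x$. Since $W\ge1$, the set $D$ of buyers who decline satisfies
\begin{equation}\label{eq:decline}
\OPT(D)\le W+n/K+\bar\pi=o(\rho)W.
\end{equation}
If fewer than $R$ tokens are sold, then $B=D$ and we are done. So assume that $R$ tokens are sold, $N_t$ of them in round $t$. The sequence $N_t$ is non-increasing.

If $N_1>\delta^2K$, then \eqref{eq:take} gives $W\ge\delta^2K\pi_1z_0\ge\delta^{-2}/2$. Every late buyer holds at least $z_0$, so Lemma \ref{lem:cs} with $z=z_0$ and $\pi=0$ gives
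\[
\OPT(B)\le W+\sqrt{hW/z_0}\le\big(1+O(\delta\sqrt{hn})\big)W=o(\rho)W.
\]

Now let $N_1\le\delta^2K$, and let $s+1$ be the round in which the last token is sold. Then
\begin{equation}\label{eq:mass}
\sum_{t=2}^sN_t\ge R-2\delta^2K=(1-o(1))K,
\end{equation}
and in particular $s\ge2$. Let $A$ be the set of buyers who take a token in round $s$, so that $B=A\cup D$. Put
\[
G=\sum_{t=1}^{s-1}(N_t-N_{t+1})\pi_tz_t+N_s\pi_sz_s,\qquad
Y=\sum_{i\in A}\big(U_i(z_s)-\pi_sz_s\big).
\]
For $1\le t<s$, exactly $N_t-N_{t+1}$ late buyers finish with share $z_t$. By \eqref{eq:take}, each term of $Y$ is non-negative and $W\ge G+Y\ge2\sqrt{GY}$. Lemma \ref{lem:cs} with $z=z_s$ and $\pi=\pi_s$ now gives
\begin{equation}\label{eq:top}
\OPT(A)\le W+\bar\pi+\sqrt{\frac{hY}{z_s}}\le W+\bar\pi+\frac W2\sqrt{\frac h{Gz_s}}.
\end{equation}

It remains to bound $Gz_s$ from below. Summation by parts yields
\[
G\ge\sum_{t=2}^sN_t(\pi_tz_t-\pi_{t-1}z_{t-1})\ge\sum_{t=2}^sN_tz_t(\pi_t-\pi_{t-1}).
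\]
Since $N_{t-1}\ge N_t$ and $\Lambda N_t/R=O(\delta)$, we have, uniformly in $t$,
\[
\pi_t-\pi_{t-1}=\pi_t\big(1-e^{-\Lambda N_{t-1}/R}\big)\ge(1-o(1))\frac{\Lambda N_t}{RK\sigma_t}.
\]
Also $\sigma_t/z_t\le\ln(z_t/z_{t-1})$. The Cauchy--Schwarz inequality and \eqref{eq:mass} give
\begin{align*}
G&\ge(1-o(1))\frac\Lambda{RK}\sum_{t=2}^s\frac{N_t^2}{\sigma_t/z_t}\\
&\ge(1-o(1))\frac\Lambda{RK}\cdot\frac{\big(\sum_{t=2}^sN_t\big)^2}{\sum_{t=2}^s\sigma_t/z_t}
\ \ge\ \frac{(1-o(1))\Lambda}{\ln(z_s/z_0)}.
\end{align*}
As $g/\ln g\ge e$ for all $g>1$, taking $g=z_s/z_0$ shows that $Gz_s\ge(1-o(1))e\Lambda/n$. The last term of \eqref{eq:top} is thus at most $(1+o(1))W\sqrt{hn/(4e\Lambda)}=(1+o(1))\rho W$. Adding \eqref{eq:decline} completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}:} The welfare ratio is at least $\E W^*/\E W$ for any distribution on $h$-small profiles. By Lemma \ref{lem:lower} it is at least
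\[
(1-o(1))\frac{\sqrt{\lambda hn/e}}{2\lambda}=(1-o(1))\rho,
\]
which proves the first part.

For the second part, Lemma \ref{lem:truth} gives truthfulness, and since $W\ge1$ it suffices to bound $\OPT(L)/W$. Note that $\sqrt{hK}/\delta\le\delta\sqrt{hn}=o(\rho)$. If $k^*<K$, then \eqref{eq:few} gives $\OPT(L)=o(\rho)W$. If $k^*=K$, split $L$ into four sets and bound $\OPT$ on each.
\begin{enumerate}
\item Buyers who are neither guarantors nor late reject $K$. By \eqref{eq:conc} they contribute at most $n/K+1/\delta=o(\rho)$.
\item Guarantors with $b_i=0$ contribute at most $K\tau+K\tau/\delta\le2\sqrt{hK}/\delta=o(\rho)$, again by \eqref{eq:conc}.
\item Guarantors with $b_i=1$ contribute at most $h|b|$. Since $K-r-1\ge\delta K$, Lemma \ref{lem:select} gives $W\ge\tau(\delta|b|-3)$. Hence $h|b|\le W\sqrt{hK}/\delta+3h/\delta=o(\rho)W$.
\item Late buyers contribute at most $(1+o(1))\rho W$, by Lemma \ref{lem:late}.
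\end{enumerate}
The sum is $(1+o(1))\rho W$. \qed

\medskip
Lemma \ref{lem:lower} uses only Bayesian incentive compatibility and \eqref{eq:feas}. The lower bound therefore survives if the designer knows the distribution, may force participation, and may run a deficit, as long as interim expected payments are non-negative and the expected total payment is at most $p$.

Our mechanisms may leave part of the resource unassigned, which those of \cite{KW} never do. The improvement does not depend on this. One can set a single buyer aside, run the mechanism on the others, and give him the remainder for free whenever the group wins. This preserves truthfulness, and he contributes at most $h=o(\rho)$ to the optimum. For seat rules it also preserves coalition-strategyproofness, because a deviation that harms no deviator leaves the outcome unchanged.

\section{Explicit guarantees with collusion resistance}\label{sec:csp}
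We first recall the monotonic aggregation mechanisms of \cite{KW} for the class $\mathcal C$. For each nonempty $A\subseteq L$, such a mechanism fixes resource shares $x(A)$ and payment shares $y(A)$, both probability vectors supported on $A$. It requires, for all $i\in A\subseteq B$, $C>0$ and $U\in\mathcal C$, that
\begin{equation}\label{eq:mono}
U(x_i(B))<Cy_i(B)\ \Longrightarrow\ U(x_i(A))<Cy_i(A).
\end{equation}
Say that $A$ \emph{can afford} $C$ if $U_i(x_i(A))\ge Cy_i(A)$ for all $i\in A$. Starting from $L$, the mechanism repeatedly computes the largest amount that the current set can afford, and removes the buyers with positive payment share whose constraints bind at that amount. It bids the largest of these amounts, and serves the first set that can afford $p$.

A buyer who is removed at an amount below $p$ belongs, by \eqref{eq:mono}, to no subset of the current set that can afford $p$. By induction, the group wins exactly when some nonempty set can afford $p$, and the winning set is then the largest such set. In particular, the equal-share schedule $x_i(A)=y_i(A)=1/|A|$ gives $\mathrm{SR}(1,n)$.

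\begin{theorem}\label{thm:mono}
Under the assumptions of Theorem \ref{thm:main}, every lottery over monotonic aggregation mechanisms for $\mathcal C$ has welfare ratio at least $(\frac12-o(1))\sqrt{hn}$. The equal-share mechanism has welfare ratio at most $\frac12\sqrt{hn}+H_n+4$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:mono} with $A=\{i\}$, $U(x)=x$ and $C=1$. Its conclusion $1<1$ is false, so $x_i(B)\ge y_i(B)$ for all $i\in B$. Both vectors sum to one, and hence $x(B)=y(B)$.

Let $m=\lceil\sqrt{n/h}\rceil$. Give a uniformly random set of $m$ buyers the utility $\min\{hmx,h\}$, and give the others $\min\{x,h\}$. Both slopes are at least $1$. So a set $A$ can afford the price $1$ exactly when $x_i(A)\le h$ for all $i\in A$, and the outcome of each mechanism in the lottery is independent of the random set. This set receives an expected total share of at most $m/n$. Thus $\E W\le1+hm^2/n=2+o(1)$, whereas $W^*\ge hm\ge\sqrt{hn}$.

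For equal shares, if $k^*>0$, apply Lemma \ref{lem:cs} to the winning set $S$ with $z=1/k^*$ and $\pi=1$. Every winner has $U_i(z)\ge z$, so
\[
\OPT(S)\le W+1+\sqrt{hk^*(W-1)}\le W+1+\tfrac12W\sqrt{hn}.
\]
The other buyers, if there are any, contribute at most $H_n+2$ by \eqref{eq:losers}. Now divide by $W\ge1$.
\end{proof}

The proof shows that monotonicity on all of $\mathcal C$ forces every buyer to pay the same unit price $p$. Seat rules allow other unit prices, and choosing one at random is enough to reach the optimal order.

\medskip\hrule\smallskip
\noindent{\bf Random seat rule:} Let $z$ be the power of two with $(\ln n)/n\le z<2(\ln n)/n$. Let $J=\lfloor\frac14\log_2(hn)\rfloor$ and $K_j=2^{-j}/z$ for $0\le j\le J$. For large $n$ these are integers between $1$ and $n$.
\begin{itemize}
\item Draw the level $j=0$ with probability $1/2$, and each $j\in\{1,\dots,J\}$ with probability $1/(2J)$.
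\item Order the buyers uniformly at random and run $\mathrm{SR}(2^{-j},K_j)$.
\end{itemize}
\hrule\medskip

\begin{theorem}\label{thm:lottery}
Under the assumptions of Theorem \ref{thm:main}, the random seat rule is coalition-strategyproof for every outcome of its random choices, and has welfare ratio $O(\rho)$.
\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:seat}. Fix an $h$-small profile. Let $W_j$ be the expected welfare at level $j$, and let $\overline W$ be the overall expected welfare. Call a level \emph{light} if $W_j\le4\overline W$. We have $W_0\le2\overline W$, and by Markov's inequality at least $J/2$ of the levels $1,\dots,J$ are light.

At level $j$, a $K_j$-seat is the share $z$ for the payment $1/K_j=2^jz$. Let $N_j$ be the number of buyers who accept it. Suppose that $N_j<K_j$ at some light level. Then $k^*<K_j$ at that level, the outcome does not depend on the order, and \eqref{eq:few} gives
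\[
\OPT(L)\le W_j+\sqrt{hW_j/z}+H_n+2^J(nz+1)=O(\rho)\overline W.
\]

Otherwise $N_j\ge K_j$ at every light level. Put $Y_j=\sum_i(U_i(z)-1/K_j)^+$, which is non-increasing in $j$. At a light level each of the $N_j$ buyers is served with probability $K_j/N_j$, so $W_j=1+K_jY_j/N_j$. For $j=0$ this gives $Y_0\le2nz\overline W$. For a light level $j\ge1$ it gives
\[
Y_{j-1}-Y_j\ge\frac{N_j}{2K_j}\ge\frac{Y_j}{2W_j}\ge\frac{Y_J}{8\overline W}.
\]
Summing over these levels, we get $Y_0\ge JY_J/(16\overline W)$, and hence $Y_J\le32nz\overline W^2/J$. Finally, apply Lemma \ref{lem:cs} to $L$ with $\pi=2^J$. Since $\sum_iU_i(z)\le nz+Y_0$,
\[
\OPT(L)\le nz+Y_0+2^J+\overline W\sqrt{32hn/J}=O(\rho)\overline W.\qedhere
\]
\end{proof}

By the first part of Theorem \ref{thm:main}, this order is the best possible.

\section{Conclusion}
For small buyers with concave utilities, under voluntary participation, exact recovery of the price and no subsidies, we determined the optimal welfare ratio of truthful aggregation mechanisms up to a factor $1+o(1)$. Equal shares are asymptotically the best choice within the monotonic class of Kamble and Walrand. Leaving that class improves the ratio by a factor of order $\sqrt{\log n}$, and randomization adds nothing to the leading term. We have not determined whether a lottery over coalition-strategyproof mechanisms can attain the leading constant. It would also be useful to have a computationally efficient version of the guarantor mechanism, whose release rule is built from a graph of exponential size, and to know the optimal ratio when buyers may subsidize one another.

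\end{document}
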